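\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\ind}{\perp\!\!\!\perp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{\bf The Direction of a Density-Density Regression\\ Is Identifiable Except for Dirichlet Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly when the direction of a regression between random distributions can be learned from unpaired samples. In our model, the predictor distribution passes through a subject-specific Markov kernel, which is a finite weighted mixture of independent random distributions. The weight functions and the laws of the components are unknown and nonparametric. Under a support condition, we prove that the regression can be reversed if and only if both sample spaces are finite and the two distributions are the margins of a Dirichlet table. For multivariate densities there is no exception. The main step strengthens the Geiger--Heckerman characterization of the Dirichlet distribution: the two factorizations need to agree only on the margins of the table. We then classify all directed acyclic networks of distributions that generate the same law, without faithfulness or genericity assumptions. Finally, we show that a sliced Wasserstein generalized posterior recovers the directed cell-cell communication graph with a fixed number of cells per subject.
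\end{abstract}

\section{Introduction}
\label{sec:intro}

We give a necessary and sufficient condition for identifying a \textit{directed} graph whose nodes are random multivariate distributions. The question comes from population-scale single-cell data. Each donor contributes a sample of cells of every type, and hence one distribution of gene expression per type. One would like to know which types send signals and which receive them. The data never record which sender cell acted on which receiver cell.

Density-density regression (DDR) is a natural framework for such data. \citet{nguyen2025} regress a receptor distribution on a ligand distribution through a pushforward map, and report a directed graph by fitting every ordered pair of cell types. \citet{nguyen2026} and \citet{wen2026a} allow several predictors. In these works, the analyst assigns the roles of predictor and response. \citet{wen2026b} estimate an undirected graph of distributions. \citet{zhang2026} study directed trees with compositional nodes and state identifiability relative to their score function. To our knowledge, it has not been determined which directed networks of distributions are observationally equivalent.

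For real-valued variables there is a well-known answer: a linear regression with independent errors can be reversed only in the Gaussian case. This consequence of the Darmois--Skitovich theorem underlies the method of \citet{shimizu2006}, and \citet{peters2014} treat nonlinear additive noise. For grouped data, \citet{guo2023} identify the graph when the mechanisms vary independently between groups. Their conditional independence statements involve cause and effect measured on the same unit, which is the pairing that DDR lacks.

We show that the Dirichlet distribution plays the part of the Gaussian. We let each receiver cell respond to a random sender cell through a kernel that varies between donors. Theorem~\ref{thm:direction} states that such a regression is reversible only when predictor and response are the two margins of a finite Dirichlet table. Theorem~\ref{thm:graph} states that reversing these tables is the only ambiguity in an arbitrary acyclic network. Thus, for continuous expression profiles, every network that satisfies our support condition is identified, together with its mechanisms. Theorem~\ref{thm:posterior} turns this into consistent graph selection.

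These results rest on a new characterization of the Dirichlet distribution, Theorem~\ref{thm:margins}. \citet{geiger1997} proved that a random two-way table with a positive density is Dirichlet if its row and column factorizations both have independent factors. \citet{bobecka2009} removed the density assumption by a moment method, and \citet{massam2016} extended the result to families of graphs. All of these arguments use that the two factorizations describe \textit{the same table}. With unpaired cells, two competing models may disagree about the table and must agree only about its margins. We prove that this weaker requirement already forces the Dirichlet law.

Section~\ref{sec:background} reviews sliced Wasserstein DDR and Dirichlet tables. Section~\ref{sec:model} introduces the model and treats two distributions. Section~\ref{sec:graph} treats networks and posterior consistency, and Section~\ref{sec:conclusion} discusses limitations. All proofs are in the Supplementary Materials.

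We write $\Delta_a$ for the probability simplex in $\R^a$, $\Delta_a^\circ$ for its relative interior, and $e_1,\dots,e_a$ for its vertices. Lebesgue measure and derivatives on a convex set are taken within its affine hull. For a measure $G$ and a function $h$, we write $Gh=\int h\,dG$, and $h\sharp G$ is the pushforward. For a matrix $\alpha$, the $x$-th row is $\alpha_{x\cdot}$ and its sum is $\alpha_{x+}$, and similarly for columns.

\section{Background on Density-Density Regression and Dirichlet Tables}
\label{sec:background}

The sliced Wasserstein distance is given by $SW_2^2(G_1,G_2)=\E_\theta W_2^2(\theta\sharp G_1,\theta\sharp G_2)$, where $\theta$ is uniform on the unit sphere and acts by projection. For $f_{A,b}(x)=Ax+b$, the generalized posterior of \citet{nguyen2025} concentrates, under their assumptions, at the minimizer of
\[
R(A,b)=\E\,SW_2^2(f_{A,b}\sharp F,G).
\]
They report an edge when the entries of $A$ are large enough. The following observation shows that a nonzero slope, by itself, establishes neither an edge nor its direction.

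\begin{proposition}
\label{prop:null}
Let $F$ and $G$ be random distributions with uniformly bounded second moments. Suppose that with positive probability neither is a point mass. Then no local minimizer of $R$ has $A=0$, even if $F$ and $G$ are independent.
\end{proposition}

The slope is needed to reproduce the spread of $G$ within a donor. To learn about direction, we will model the variation between donors as well.

There is one classical obstruction. Let $T$ be an $a\times b$ random table with law $\Dir(\alpha)$, where all $\alpha_{xy}>0$. Let $p$ and $q$ be its row and column margins, $K_x=T_{x\cdot}/p_x$ and $L_y=T_{\cdot y}/q_y$. Then $p,K_1,\dots,K_a$ are independent, $q,L_1,\dots,L_b$ are independent, and
\begin{equation}
\label{eq:dirichlet}
p\sim\Dir\big((\alpha_{x+})_x\big),\quad K_x\sim\Dir(\alpha_{x\cdot}),\qquad
q\sim\Dir\big((\alpha_{+y})_y\big),\quad L_y\sim\Dir(\alpha_{\cdot y});
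\end{equation}
see \citet{geiger1997}. Since $q=\sum_xp_xK_x$ and $p=\sum_yq_yL_y$, each margin is obtained from the other through an independent random kernel.

\section{Density-Density Regression with Random Kernels}
\label{sec:model}

\subsection{The Model}

Each sample space $\XX$ is a Borel subset of a Euclidean space. It carries a reference probability measure $\eta$, not a point mass, whose only role is to specify the null sets. We call $\XX$ \emph{finite} if $\eta$ has finite support, and we then discard the other points. For bounded measurable $h:\XX\to\R^n$, let $C(h)$ be the convex hull of the support of $h\sharp\eta$.

A \emph{gate} is a measurable map $g:\XX\to\Delta_a$, with $2\le a<\infty$, such that $C(g)=\Delta_a$. That is, each component of $g$ has essential supremum one. The indicators of a finite partition into sets of positive measure form a gate. So do piecewise linear hat functions whose nodes lie in the support of $\eta$.

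We say that $(F,G)$ follows a DDR model $F\to G$ if it has the law given by
\begin{equation}
\label{eq:model}
G=\sum_{x=1}^a (Fg_x)\,H_x,\qquad F,H_1,\dots,H_a\ \text{independent},
\end{equation}
where $g$ is a gate on the predictor space and the \emph{rows} $H_x$ are random probability measures on the response space. A receiver cell that meets a sender with expression $\xi\sim F$ draws its own expression from $\sum_xg_x(\xi)H_x$. This random kernel takes the place of the fixed kernel $\delta_{f(\xi)}$ of a pushforward. Weighted mixtures of independent random measures were used for density regression by \citet{dunson2007}. On finite spaces, \eqref{eq:model} includes parameter independence in the sense of \citet{spiegelhalter1990}, and the independent Dirichlet rows used in ecological inference \citep{rosen2001}.

The two spaces may have different dimensions. The number $a$, the gate and all the laws are unknown. We call a random probability measure $H$ \emph{rich} if, for every bounded measurable $h$, the law of $Hh$ is equivalent to Lebesgue measure on $C(h)$. On a finite space this means an almost everywhere positive density on the simplex.

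\begin{assumption}[Richness]
\label{ass:rich}
In the true model, $F$ and all rows are rich.
\end{assumption}

No such condition is imposed on competing models. Standard nonparametric laws satisfy the assumption.

\begin{proposition}
\label{prop:rich}
A Dirichlet process with base measure equivalent to $\eta$ is rich. If $\eta$ is equivalent to Lebesgue measure on $\R^d$, then a Dirichlet process mixture of normals is rich whenever its base measure has full support over means and covariance matrices.
\end{proposition}

\subsection{A Characterization of the Dirichlet Distribution from Margins}

We call a random vector in $\Delta_a$ \emph{full} if it lies in $\Delta_a^\circ$ almost surely and its support is $\Delta_a$. It need not have a density.

\begin{theorem}
\label{thm:margins}
Let $a,b\ge2$. Let $p\in\Delta_a$ and $K_1,\dots,K_a\in\Delta_b$ be independent and full, and put $q=\sum_xp_xK_x$. Suppose that there are random vectors $L_1,\dots,L_b\in\Delta_a$, independent of each other and of $q$, such that
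\begin{equation}
\label{eq:reverse}
(p,q)\overset{d}{=}\Big(\sum_yq_yL_y,\ q\Big).
\end{equation}
Then \eqref{eq:dirichlet} holds for a matrix $\alpha$ with positive entries.
\end{theorem}

The theorem of Geiger and Heckerman assumes that the tables $(p_xK_{xy})$ and $(q_yL_{yx})$ have the same law, an identity in dimension $ab-1$. Condition \eqref{eq:reverse} is its projection to dimension $a+b-2$, so Theorem~\ref{thm:margins} contains their result.

Their functional equation is not available here. The proof in Appendix~\ref{app:margins} instead reweights the donors by $e^{-\lambda(1-p_x)}$ and lets $\lambda\to\infty$. Under the reverse model, the reweighting has a product form in $q$. Under the forward model, it moves $q$ to within order $1/\lambda$ of $K_x$. Comparing the two descriptions shows first that $K_x$ has a smooth density, and then that this density solves a differential equation whose only solutions are Dirichlet.

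\subsection{Identifiability of the Direction}

\begin{theorem}
\label{thm:direction}
Let $(F,G)$ follow a DDR model $F\to G$ under Assumption~\ref{ass:rich}. Then $(F,G)$ also follows a DDR model $G\to F$ if and only if both sample spaces are finite, $g$ lists the indicators of the points, and
\[
F\sim\Dir\big((\alpha_{x+})_x\big),\qquad H_x\sim\Dir(\alpha_{x\cdot})
\]
for a positive matrix $\alpha$. In that case the reverse model is the one in \eqref{eq:dirichlet}, up to the labels of its rows.
\end{theorem}

The proof is in Appendix~\ref{app:direction}. If either space is infinite, the direction is always identified, even when $F$ and the rows are Dirichlet processes. On finite spaces with $F\sim\Dir(\sigma)$ and $H_x\sim\Dir(\alpha_{x\cdot})$, it is identified unless $\sigma_x=\alpha_{x+}$ for every $x$.

The restriction to finitely many rows is needed for this conclusion. The margins of a Dirichlet process on $\mathbb{N}^2$ satisfy both regressions with countably many rows.

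\section{Application to Graph Discovery}
\label{sec:graph}

\subsection{Equivalent Networks}

Let $\VV$ be a finite set of nodes with sample spaces $(\XX_v,\eta_v)$. A \emph{DDR network} $\phi$ consists of a directed acyclic graph $\GG(\phi)$, a gate $g^{uv}$ on $\XX_u$ for every edge $u\to v$, and the laws of mutually independent rows $H_{vx}$ on $\XX_v$. The index $x=(x_u)_{u\in\pa(v)}$ selects one gate component for each parent, and
\begin{equation}
\label{eq:network}
G_v=\sum_x\Big(\prod_{u\in\pa(v)}G_u\,g^{uv}_{x_u}\Big)H_{vx}.
\end{equation}
Thus a receiver cell meets one independently drawn sender of each parent type. A node without parents has a single row, which is $G_v$ itself. For a network, Assumption~\ref{ass:rich} means that all rows are rich. We identify networks that differ only by relabeling gate components or by changing gates on null sets.

We call $u\to v$ a \emph{Dirichlet edge} if $u$ has no parent, $v$ has no other parent, and $(G_u,G_v)$ is in the exceptional case of Theorem~\ref{thm:direction}. \emph{Reversing} it means replacing the mechanisms of $u$ and $v$ by the reverse model in \eqref{eq:dirichlet} and leaving the others unchanged. The result is a DDR network with the same law, in which $v\to u$ is a Dirichlet edge.

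\begin{theorem}
\label{thm:graph}
Let $\phi$ satisfy Assumption~\ref{ass:rich}, and let $\phi'$ be any DDR network on the same spaces. Then $\phi$ and $\phi'$ give the same law to $(G_v)_{v\in\VV}$ if and only if they are connected by a finite sequence of reversals of Dirichlet edges.
\end{theorem}

Hence the graph is identified exactly when it has no Dirichlet edge, and then the gates and the row laws are identified too. This is automatic when no edge joins two finite spaces. The proof is in Appendix~\ref{app:graph}. Its reduction to two nodes by conditioning follows an idea of \citet{peters2014}.

\subsection{Posterior Consistency}

In practice we observe cells rather than distributions. For each of $N$ independent donors, draw $m$ cells independently from every $G_v$, and concatenate all of them into one vector. Let $Q^m_\phi$ be the law of this vector and $\widehat Q_N$ its empirical distribution over donors. We use the generalized posterior \citep{bissiri2016}
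\begin{equation}
\label{eq:posterior}
\pi_N(d\phi)\propto\exp\big(-wN\,SW_2^2(Q^m_\phi,\widehat Q_N)\big)\,\pi(d\phi),\qquad w>0 .
\end{equation}
The discrepancy is that of \citet{nguyen2025}, applied across donors instead of within each donor.

\begin{assumption}[Compactness]
\label{ass:compact}
Each $\XX_v$ is compact and is the support of $\eta_v$. The parameter space $\Phi$ consists of all networks whose gates have at most $\bar a$ components and Lipschitz constant at most $\Lambda$, for fixed $\bar a$ and $\Lambda$. The row laws are unrestricted.
\end{assumption}

We regard $\Phi$ as a finite disjoint union over graphs and gate sizes, with uniform convergence of gates and weak convergence of row laws.

\begin{assumption}[Prior support]
\label{ass:prior}
The true network $\phi_0$ belongs to the support of the prior $\pi$ on $\Phi$.
\end{assumption}

\begin{theorem}
\label{thm:posterior}
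Under Assumptions~\ref{ass:rich}--\ref{ass:prior}, suppose that $\phi_0$ has no Dirichlet edge. There is $m_0<\infty$ such that, for every fixed $m\ge m_0$ and some $\gamma>0$, almost surely
\[
\pi_N\big(\GG(\phi)\ne\GG(\phi_0)\big)\le e^{-\gamma N}\qquad\text{for all large }N .
\]
\end{theorem}

The proof is in Appendix~\ref{app:posterior}. In general $m_0$ must depend on $\phi_0$. Indeed, we can perturb the density of $p$ in \eqref{eq:dirichlet} without changing its moments up to order $2m$. The new network is identified, but its law $Q^m$ equals that of the reversed Dirichlet network.

\section{Conclusion}
\label{sec:conclusion}

We have characterized observational equivalence for a nonparametric class of networks of random distributions. Dirichlet tables are the only obstruction to learning the direction of communication from unpaired cells.

The results have limitations. The networks are acyclic and have no hidden donor-level confounder, so batch effects must be handled separately. The kernels have finitely many independent rows, and a noiseless pushforward is not covered. Without independence between rows there are other reversible tables \citep{geiger1997}. Finally, $m_0$ is obtained by compactness, and we do not address the computation of \eqref{eq:posterior}.

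Two questions seem natural for future work. One is a quantitative version of Theorem~\ref{thm:margins}. The other is whether the Dirichlet process is the only exception when countably many rows are allowed.

\newpage
\appendix
\begin{center}\Large Supplementary Materials\end{center}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:margins}}
\label{app:margins}

The pair $(p,q)$ has support $\Delta_a\times\Delta_b$, because all the $K_x$ can be close to any given point. By \eqref{eq:reverse}, the closed set $\{(p,q):p\in\sum_yq_y\,\supp L_y\}$ has probability one, so it is all of $\Delta_a\times\Delta_b$. Taking $q=e_y$ gives
\begin{equation}
\label{eq:suppL}
\supp L_y=\Delta_a .
\end{equation}

Let $\nu$ be the law of $q$ and $k_x$ the law of $K_x$. Both vectors are full. Put $n=b-1$, and identify the affine hull of $\Delta_b$ with $\R^n$ by dropping the last coordinate. Fix $x$ and write
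\[
K=K_x,\qquad k=k_x,\qquad \eps=1-p_x,\qquad R=\eps^{-1}\sum_{x'\ne x}p_{x'}K_{x'},
\]
so that
\begin{equation}
\label{eq:forward}
q=(1-\eps)K+\eps R .
\end{equation}
Define $d\P_\lambda=e^{-\lambda\eps}d\P/Z(\lambda)$, where $Z(\lambda)=\E e^{-\lambda\eps}$, and let $\nu_\lambda$ be the law of $q$ under $\P_\lambda$. Under $\P_\lambda$, the vectors $p,K_1,\dots,K_a$ are still independent, and only the law of $p$ changes. Since $0\in\supp\,\eps$, we have $\E_\lambda\eps\to0$ as $\lambda\to\infty$. Hence $\nu_\lambda\to k$ weakly.

Let $U_y=1-L_{yx}$ and $\varphi_y(t)=\E e^{-tU_y}$. By \eqref{eq:reverse}, $\E[e^{-\lambda\eps}\mid q]=\prod_y\varphi_y(\lambda q_y)$. Therefore
\begin{equation}
\label{eq:product}
\nu_\lambda=e^{f_\lambda}\nu,\qquad f_\lambda(q)=\sum_y\log\varphi_y(\lambda q_y)-\log Z(\lambda).
\end{equation}

\begin{lemma}[First order]
\label{lem:first}
There are $\beta_{xy}\in[0,\infty)$ such that $\varphi_y(\tau\lambda)/\varphi_y(\lambda)\to\tau^{-\beta_{xy}}$ for every $\tau>0$. The functions $f_\lambda$ converge in $C^\infty_{\rm loc}(\Delta_b^\circ)$ to
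\[
f(q)=\mathrm{const}-\sum_y\beta_{xy}\log q_y,
\]
and $k=e^f\nu$. Under $\P_\lambda$, the variable $\lambda\eps$ converges in law and with all moments to a gamma variable with shape $B_x=\sum_y\beta_{xy}$ and unit scale, understood as zero if $B_x=0$.
\end{lemma}

\begin{proof}
Each $f_\lambda$ is convex, since Laplace transforms are log-convex. Hence $f_\lambda\ge f_\lambda(q)$ on the intersection of $\Delta_b$ with a half-space whose boundary contains $q$. For $q$ in a compact subset of $\Delta_b^\circ$, this intersection contains a ball of fixed radius. Its $\nu$-mass is bounded below, because $\nu$ has full support. Since $\int e^{f_\lambda}d\nu=1$, the $f_\lambda$ are locally bounded above, uniformly in $\lambda$.

By convexity, every sequence $\lambda\to\infty$ has a subsequence along which $f_\lambda$ converges locally uniformly, either to $-\infty$ or to a finite convex function $f$. The first case contradicts $\nu_\lambda\to k$ and $k(\Delta_b^\circ)=1$. In the second case $k=e^f\nu$, which determines the continuous function $f$. Thus $f_\lambda\to f$ locally uniformly, and the gradients are locally bounded as $\lambda\to\infty$.

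Put $M_y=-\varphi_y'/\varphi_y\in[0,1]$. Since $0\in\supp\,U_y$ by \eqref{eq:suppL}, we have $M_y(t)\to0$ as $t\to\infty$. For $y'\ne y$, the derivative of $f_\lambda$ along $e_{y'}-e_y$ is
\[
\lambda\{M_y(\lambda q_y)-M_{y'}(\lambda q_{y'})\}.
\]
Evaluate it at $\lambda q=(t,\dots,t)$ and at $\lambda q=(t,\dots,t)+te_y$. In both cases $q$ does not depend on $t$. Eliminating $M_{y'}(t)$ shows that $D_y(t)=t\{M_y(t)-M_y(2t)\}$ is bounded. So is
\begin{equation}
\label{eq:telescope}
tM_y(t)=\sum_{j\ge0}2^{-j}D_y(2^jt).
\end{equation}
It follows that $\varphi_y(\tau\lambda)/\varphi_y(\lambda)$ is bounded above and away from zero for $\tau$ in compact subsets of $(0,\infty)$. Its derivatives in $\tau$ are bounded there too, because
\[
\E\big[(\lambda U_y)^je^{-\tau\lambda U_y}\big]\le C_j\tau^{-j}\varphi_y(\tau\lambda/2).
\]
Hence all derivatives of $f_\lambda$ are locally bounded, and $f_\lambda\to f$ in $C^\infty_{\rm loc}$.

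In particular the gradients converge, so $D_y(t)$ converges. By \eqref{eq:telescope}, $tM_y(t)$ has a limit $\beta_{xy}\ge0$. Integrating gives $\varphi_y(\tau\lambda)/\varphi_y(\lambda)\to\tau^{-\beta_{xy}}$. By \eqref{eq:product}, $f$ has the stated form and $\prod_y\varphi_y(\lambda)/Z(\lambda)$ has a finite positive limit. Consequently, for every $\tau>-1$,
\[
\E_\lambda e^{-\tau\lambda\eps}=Z((1+\tau)\lambda)/Z(\lambda)\to(1+\tau)^{-B_x}.
\]
This proves the last assertion.
\end{proof}

We put $r_\lambda=f_\lambda-f$. Then
\begin{equation}
\label{eq:r}
\nu_\lambda=e^{r_\lambda}k,\qquad r_\lambda\to0\ \text{ in }C^\infty_{\rm loc}(\Delta_b^\circ).
\end{equation}

\begin{lemma}[Smoothness]
\label{lem:smooth}
If $B_x>0$, then $k$ has a positive $C^\infty$ density on $\Delta_b^\circ$.
\end{lemma}

\begin{proof}
Write $\widehat\sigma(\xi)=\int e^{i\xi\cdot q}\sigma(dq)$. We prove by induction on $s=0,1,\dots$ that
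\begin{equation}
\label{eq:decay}
\sup_\xi(1+|\xi|)^s|\widehat{\chi k}(\xi)|<\infty\qquad\text{for all }\chi\in C_c^\infty(\Delta_b^\circ).
\end{equation}
The case $s=0$ is clear. Assume \eqref{eq:decay} for $s$. For $J\ge1$ let
\[
\varrho(\xi)=(1+|\xi|)^s\min(1+|\xi|,J),\qquad \|\sigma\|_J=\sup_\xi\varrho(\xi)|\widehat\sigma(\xi)| .
\]
All constants and $o(1)$ terms below are independent of $J$. Since $\varrho(\xi+\zeta)\le\varrho(\xi)(1+|\zeta|)^{s+1}$, every $h\in C_c^\infty$ satisfies
\begin{equation}
\label{eq:mult}
\|h\sigma\|_J\le C\|\sigma\|_J\int|\widehat h(\zeta)|(1+|\zeta|)^{s+1}d\zeta .
\end{equation}
With $J=1$, this shows that \eqref{eq:decay} is uniform over $C^\infty$-bounded families of cutoffs with a common compact support.

Fix $\chi$ and let $\chi_\lambda=\chi e^{-r_\lambda}$. The norm $\|\chi k\|_J$ is finite by the induction hypothesis. Apply \eqref{eq:mult} to $\sigma=\chi k$ and $h=\tilde\chi(e^{-r_\lambda}-1)$, where $\tilde\chi$ is a cutoff equal to one on $\supp\,\chi$. By \eqref{eq:r},
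\begin{equation}
\label{eq:near}
\|\chi_\lambda k\|_J\le(1+o(1))\|\chi k\|_J\qquad(\lambda\to\infty).
\end{equation}

Now choose $\lambda=|\xi|$. By \eqref{eq:forward} and \eqref{eq:r},
\[
\widehat{\chi k}(\xi)=\E_\lambda\big[\chi_\lambda(K+\eps(R-K))\,e^{i(1-\eps)\xi\cdot K}e^{i\eps\xi\cdot R}\big].
\]
Expand $\chi_\lambda$ at $K$ to order $s$. Lemma~\ref{lem:first} gives $\E_\lambda\eps^j=O(\lambda^{-j})$ for every $j$. Thus the Taylor remainder and the event $\{\eps>1/2\}$ contribute $O(\lambda^{-s-1})$.

A term of order $1\le j\le s$ is a finite sum of products of $\eps^j$, a monomial in $R$, and a cutoff function of $K$ from a bounded family. Conditioning on $(p,R)$ and using \eqref{eq:decay}, its contribution on $\{\eps\le1/2\}$ is $O(\lambda^{-j-s})$.

For the term of order zero we condition on $p$. Since $\varrho(\xi)\le(1-\eps)^{-s-1}\varrho((1-\eps)\xi)$, we obtain for large $|\xi|$
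\begin{equation}
\label{eq:absorb}
\varrho(\xi)|\widehat{\chi k}(\xi)|\le C+\|\chi_\lambda k\|_J\;\E_\lambda\Big[1_{\{\eps\le1/2\}}(1-\eps)^{-s-1}\prod_{x'\ne x}|\widehat{k_{x'}}(p_{x'}\xi)|\Big].
\end{equation}

Because $B_x>0$, the event $\{1\le\lambda\eps\le2\}$ has a positive limiting probability. On this event some $x'\ne x$ satisfies $1/a\le|p_{x'}\xi|\le2$. The support of $k_{x'}$ has nonempty interior, so $|\widehat{k_{x'}}|$ is bounded away from one on that annulus. Since also $\eps\to0$ in probability, the expectation in \eqref{eq:absorb} is at most $1-2\delta$ for some $\delta>0$ and all large $|\xi|$.

The left side of \eqref{eq:absorb} is bounded for bounded $\xi$. Using \eqref{eq:near}, we get
\[
\|\chi k\|_J\le C+(1-\delta)\|\chi k\|_J .
\]
Hence $\|\chi k\|_J\le C/\delta$. Letting $J\to\infty$ proves \eqref{eq:decay} for $s+1$. So $k$ has a smooth density on $\Delta_b^\circ$, which we also denote by $k$ and extend by zero.

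By \eqref{eq:forward}, a density of $\nu$ is
\[
\tilde\nu(q)=\E\Big[(1-\eps)^{-n}k\Big(\frac{q-\eps R}{1-\eps}\Big)\Big].
\]
It is lower semicontinuous by Fatou's lemma. It is positive at every $q\in\Delta_b^\circ$, because $\{k>0\}$ is open and dense in $\Delta_b$ and $(\eps,R)$ has support $[0,1]\times\Delta_b$. The continuous function $e^{-f}k$ equals $\tilde\nu$ almost everywhere, so it is positive.
\end{proof}

\begin{lemma}[Second order]
\label{lem:second}
If $B_x>0$, then $k$ is a Dirichlet density.
\end{lemma}

\begin{proof}
Given $(\eps,R)$, the density of $q$ is
\begin{equation}
\label{eq:expand}
(1-\eps)^{-n}k\Big(\frac{q-\eps R}{1-\eps}\Big)=k(q)+\eps\{nk(q)+(q-R)\cdot\nabla k(q)\}+O(\eps^2).
\end{equation}
The expansion is uniform on any compact subset of $\Delta_b^\circ$, for $\eps$ below a threshold that depends on the subset. Larger values of $\eps$ have $\P_\lambda$-probability $O(\lambda^{-2})$, and so contribute $O(\lambda^{-2})$ in $L^1$.

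Let $c_\lambda=\E_\lambda[\eps R]/\E_\lambda\eps$. It lies in the convex hull of the points $\E K_{x'}$, a compact subset of $\Delta_b^\circ$. Average \eqref{eq:expand} under $\P_\lambda$ and divide by $k$. Since $\lambda\E_\lambda\eps\to B_x$,
\begin{equation}
\label{eq:second}
\lambda(e^{r_\lambda(q)}-1)=B_x\{n+(q-c_\lambda)\cdot\nabla\log k(q)\}+o(1)\quad\text{in }L^1_{\rm loc}(\Delta_b^\circ).
\end{equation}
As $r_\lambda\to0$ locally uniformly, $\lambda r_\lambda$ has the same expansion.

For $t\in(0,\infty)^b$ put $t_+=\sum_yt_y$ and $r(t)=r_{t_+}(t/t_+)$. By \eqref{eq:product} and the form of $f$, there are smooth functions $\ell_y$ such that
\begin{equation}
\label{eq:additive}
r(t)=\ell_0(t_+)+\sum_{y=1}^b\ell_y(t_y).
\end{equation}
We do not know that $c_\lambda$ converges, so we average over scales. The functions
\[
\Psi_T(t)=\frac1T\int_0^Te^ur(e^ut)\,du
\]
also have the form \eqref{eq:additive}. Choose $T\to\infty$ along a sequence for which $T^{-1}\int_0^Tc_{e^u}\,du$ converges, say to $c\in\Delta_b^\circ$. With $q=t/t_+$ and $\lambda=e^ut_+$, the integrand of $\Psi_T$ equals $\lambda r_\lambda(q)/t_+$. Hence \eqref{eq:second} gives
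\[
\Psi_T(t)\to\Psi(t):=\frac{B_x}{t_+}\{n+(q-c)\cdot\nabla\log k(q)\}\quad\text{in }L^1_{\rm loc}((0,\infty)^b).
\]

For a function of the form \eqref{eq:additive}, the mixed derivatives $\partial_y\partial_{y'}$ with $y\ne y'$ all coincide, and they are annihilated by every $\partial_z-\partial_{z'}$. These linear relations pass to the limit in the sense of distributions. The limit $\Psi$ is smooth and homogeneous of degree $-1$. Its mixed derivatives are therefore a common function of $t_+$, of the form $2\kappa_0t_+^{-3}$.

Thus $\partial_y(\Psi-\kappa_0/t_+)$ depends only on $t_y$ and is homogeneous of degree $-2$. Euler's identity gives $\Psi=\kappa_0/t_++\sum_y\kappa_y/t_y$. Restricting to $t_+=1$ and renaming the constants,
\[
(q-c)\cdot\nabla\log k(q)=\kappa_0+\sum_y\frac{\kappa_y}{q_y}.
\]

Set $\alpha_y=1-\kappa_y/c_y$ and $V(q)=\log k(q)-\sum_y(\alpha_y-1)\log q_y$. The derivative of $\log q_y$ along $q-c$ is $1-c_y/q_y$. So $(q-c)\cdot\nabla V$ is constant, and evaluation at the interior point $c$ shows that the constant is zero. Hence $V$ is constant on every segment from $c$, and $k\propto\prod_yq_y^{\alpha_y-1}$. Integrability gives $\alpha_y>0$.
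\end{proof}

We now complete the proof of Theorem~\ref{thm:margins} in three steps.

\emph{The forward rows are Dirichlet.} Suppose that $B_x=0$ for all $x$. Then every $K_x$ has law $\nu$ by Lemma~\ref{lem:first}, so
\[
\mathrm{Var}(q_1)=\E\Big[\sum_xp_x^2\Big]\mathrm{Var}(q_1).
\]
This is impossible, since $\sum_xp_x^2<1$ and $\mathrm{Var}(q_1)>0$. Thus some $k_x$ is Dirichlet by Lemma~\ref{lem:second}. The relation $k_x\propto\prod_yq_y^{-\beta_{xy}}\nu$ holds for every $x$. It gives $q\sim\Dir(\tau)$ for some $\tau$, and $K_x\sim\Dir(\alpha_{x\cdot})$ for every $x$, where
\begin{equation}
\label{eq:params}
\alpha_{xy}=\tau_y-\beta_{xy}>0 .
\end{equation}

\emph{The reverse rows are full.} Fix $y$ and reweight by $e^{-\lambda(1-q_y)}$. By \eqref{eq:reverse}, the reweighted law of $p$ converges weakly to the law of $L_y$. By the forward model, its density with respect to the law $\mu$ of $p$ is proportional to
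\[
\prod_x\lambda^{\gamma_{xy}}\tilde\varphi_x(\lambda p_x),\qquad \gamma_{xy}=\alpha_{x+}-\alpha_{xy},
\]
where $\tilde\varphi_x$ is the Laplace transform of $1-K_{xy}\sim\mathrm{Beta}(\gamma_{xy},\alpha_{xy})$. The function $t^{\gamma_{xy}}\tilde\varphi_x(t)$ is bounded and has a positive limit at infinity. The product is therefore bounded by a multiple of $\prod_xp_x^{-\gamma_{xy}}$, and converges to a positive multiple of it.

If $\prod_xp_x^{-\gamma_{xy}}$ were not $\mu$-integrable, the normalizing constants would diverge by Fatou's lemma. Then $L_y$ would give no mass to $\Delta_a^\circ$, contrary to \eqref{eq:suppL}. Dominated convergence now shows that the law of $L_y$ is absolutely continuous with respect to $\mu$. With \eqref{eq:suppL}, this shows that $L_y$ is full.

\emph{The parameters match.} The hypotheses are now symmetric in the two models. Hence $p\sim\Dir(\sigma)$ and $L_y\sim\Dir(\alpha'_{\cdot y})$ for some $\sigma$ and $\alpha'$. The counterpart of \eqref{eq:params} is $\alpha'_{xy}=\sigma_x-\gamma_{xy}$. The beta law of $1-L_{yx}$ gives $\beta_{xy}=\alpha'_{+y}-\alpha'_{xy}$. Therefore
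\[
\alpha_{xy}-\alpha'_{xy}=\tau_y-\alpha'_{+y}=\alpha_{x+}-\sigma_x .
\]
This quantity depends on neither $x$ nor $y$; call it $\delta$. Then
\[
\tau_y=\alpha_{+y}-(a-1)\delta,\qquad \sigma_x=\alpha'_{x+}+(b-1)\delta .
\]
Finally, $\P(q_y\le t)\ge\prod_x\P(K_{xy}\le t)$. Letting $t\to0$ gives $\tau_y\le\alpha_{+y}$, so $\delta\ge0$. In the same way $\sigma_x\le\alpha'_{x+}$, so $\delta\le0$. Thus $\delta=0$, which is \eqref{eq:dirichlet}. \qed

\subsection{Proof of Theorem~\ref{thm:direction}}
\label{app:direction}

A reverse model makes finitely many integrals of $G$ sufficient for $F$. The next lemma shows that this leaves no room for any further rich coordinate of $G$.

\begin{lemma}[No further coordinates]
\label{lem:refine}
Let $p$ be full, and let $p,(K_1,Y_1),\dots,(K_a,Y_a)$ be independent, where each $K_x\in\Delta_b$ is Dirichlet and each $Y_x$ is real and bounded. Put $(q,Y)=\sum_xp_x(K_x,Y_x)$ and $c=\E K_2$. If $Y\ind p\mid q$, then the support of $(q,Y)$ meets $\{c\}\times\R$ in at most one point.
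\end{lemma}

\begin{proof}
After a common affine change of the $Y_x$, we may assume that $\E Y_2=0$ and $|Y_x|\le1$. Let $u_j(q)=\E[Y^j\mid q]$, with $|u_j|\le1$. For deterministic $s\in\Delta_a$, put $(q^s,Y^s)=\sum_xs_x(K_x,Y_x)$. For $\psi\in C_c^\infty(\Delta_b^\circ)$, conditional independence gives
\begin{equation}
\label{eq:suff}
\E[\psi(q^s)(Y^s)^j]=\E[\psi(q^s)u_j(q^s)]
\end{equation}
for almost every $s$ under the law of $p$. The law of $q^s$ is continuous in total variation, by the $L^1$-continuity of translations and dilations. Both sides of \eqref{eq:suff} are therefore continuous in $s$, and the identity holds for all $s\in\Delta_a$.

Take $s=(1-\eps)e_1+\eps e_2$ and differentiate at $\eps=0$. Let $k$ be the density of $K_1$. By independence, and then by \eqref{eq:suff} at $s=e_1$, the left side has derivative
\[
\E\big[\{\nabla\psi(K_1)\cdot(c-K_1)-j\psi(K_1)\}Y_1^j\big]=\int\{\nabla\psi\cdot(c-q)-j\psi\}\,u_jk\,dq .
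\]
By \eqref{eq:expand}, the right side has derivative $\int\psi u_j\,\mathrm{div}\{k\,(q-c)\}\,dq$. Hence
\[
\int u_j\big[\mathrm{div}\{\psi k\,(q-c)\}+j\psi k\big]\,dq=0 .
\]
As $k$ is smooth and positive, $\psi k$ ranges over all test functions. So $(q-c)\cdot\nabla u_j=ju_j$ in the sense of distributions. For each $\tau\in(0,1)$ it follows that
\[
u_j(c+\tau(q-c))=\tau^ju_j(q)\qquad\text{for almost every }q\in\Delta_b .
\]
Thus $|u_j|\le\tau^j$ almost everywhere on the neighborhood $c+\tau(\Delta_b-c)$ of $c$. Letting $j\to\infty$ through even integers, we get $|Y|\le\tau$ almost surely on the event that $q$ lies in this neighborhood. Since $\tau$ is arbitrary, the only possible support point above $c$ is $(c,0)$.
\end{proof}

We will repeatedly use the following elementary fact:
\begin{itemize}
\item[(E)] If independent random vectors have laws equivalent to Lebesgue measure on a compact convex set $C$, then so does every fixed convex combination of them.
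\end{itemize}
Indeed, a convolution of densities that are positive almost everywhere on convex bodies is positive on the interior of their Minkowski sum. In particular, $G$ is rich under Assumption~\ref{ass:rich}.

We turn to Theorem~\ref{thm:direction}. Sufficiency follows from \eqref{eq:dirichlet}. For necessity, let a reverse model have gate $g'$ with $b$ components and rows $H'_y$. Put
\[
p=Fg,\qquad q=Gg',\qquad K_x=H_xg',\qquad L_y=H'_yg .
\]
Theorem~\ref{thm:margins} applies and gives \eqref{eq:dirichlet}.

Suppose that a bounded real function $h$ on the response space is not almost everywhere a linear combination of the $g'_y$. Then $C(g',h)$ has dimension $b$ and projects onto $\Delta_b$. Its fiber over any point of $\Delta_b^\circ$ is a nondegenerate segment. Since $G$ is rich, $C(g',h)$ is the support of $(q,Gh)$. But the reverse model implies $Gh\ind p\mid q$. This contradicts Lemma~\ref{lem:refine} with $Y_x=H_xh$.

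The $g'_y$ therefore span all bounded functions modulo null sets. They are linearly independent, so the response space has exactly $b$ points. Since $C(g')=\Delta_b$, the gate sends these points to the vertices.

The same argument applies with the two models exchanged, because $F$ is rich and the $L_y$ are Dirichlet. Thus both gates list indicators of points, $(F,G)=(p,q)$, and \eqref{eq:dirichlet} is the assertion. \qed

\subsection{Proof of Theorem~\ref{thm:graph}}
\label{app:graph}

Reversals preserve the law, so only necessity needs proof. Let $\phi$ and $\phi'$ have the same law. For each $v$, let $h_v$ be a finite list of bounded functions on $\XX_v$. We require it to contain all gates on $\XX_v$ from both networks, and a function that is not almost everywhere constant. It may be enlarged at will. Put $X_v=G_vh_v$ and $C_v=C(h_v)$. The vectors $X_v$ satisfy the integrated form of \eqref{eq:network} for both networks.

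\begin{lemma}
\label{lem:local}
The following statements hold.
\begin{enumerate}
\item[(i)] The law of $(X_v)_v$ is equivalent to Lebesgue measure on $\prod_vC_v$.
\item[(ii)] In both networks, $H_{vx}h_v$ has support $C_v$ for every row.
\item[(iii)] In either network and any of its topological orders, the conditional law of $X_v$ given its predecessors has a unique weakly continuous version. This version depends on $X_u$ if and only if $u$ is a parent of $v$.
\item[(iv)] If $v$ has no child in either network, then its parents, incoming gates and row laws are the same in both.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from (E), by induction along a topological order of $\phi$.

For (ii), let $S_x$ be the support of $H_{vx}h_v$. Given the predecessors, $X_v$ has support $\sum_x\omega_xS_x$, where $\omega_x$ are the weights in \eqref{eq:network}. By (i), this set equals $C_v$ for almost every value of the predecessors. It is continuous in Hausdorff distance, so it equals $C_v$ for every value in the product of the sets $C_u$. By the definition of a gate, one such value has $\omega_x=1$.

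For (iii), equation \eqref{eq:network} gives a continuous version that depends only on the parents, and it is unique by (i). Write $p_u=G_ug^{uv}$. The conditional variance of a nonconstant coordinate of $X_v$ is
\[
\sum_x\sigma_x^2\prod_{u\in\pa(v)}p_{u,x_u}^2,
\]
where all $\sigma_x^2>0$ by (ii). With the other parents fixed, this is $\sum_jc_jp_{u,j}^2$ with all $c_j>0$. It is strictly convex in $p_u$ and hence not constant.

For (iv), put $v$ last in both orders. By (iii), the parents agree. Fix a parent $u$ and the values of the others. Equality of the conditional variances gives
\[
\sum_jc_jp_{u,j}^2=\sum_jc'_j(p'_{u,j})^2\qquad\text{on }C_u .
\]
Both sides are quadratic forms in $X_u$, so they agree on the linear span of $C_u$ and have the same null space there. Hence $p'_u$ is an invertible linear function of $p_u$. This function maps one simplex onto the other, so it permutes the coordinates. Thus the gates agree. Evaluating the conditional law at $\omega_x=1$ identifies the law of $H_{vx}h_v$. As $h_v$ can be enlarged, the row laws agree.
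\end{proof}

\begin{lemma}
\label{lem:beta}
Let $U,U'$ be independent with support $[0,1]$. It is impossible that the law of $\tau U+(1-\tau)U'$ is a weak limit of beta laws for every $\tau\in[0,1]$.
\end{lemma}

\begin{proof}
If the parameters of a convergent sequence of beta laws leave every compact subset of $(0,\infty)^2$, then the limit has at most two support points. Each $\tau U+(1-\tau)U'$ has support $[0,1]$. It would therefore be beta, with parameters continuous in $\tau$. Let $\kappa,\kappa'>0$ be the first parameters of $U,U'$. For $0<\tau<1$,
\[
\P(\tau U+(1-\tau)U'\le t)\asymp t^{\kappa+\kappa'}\qquad(t\to0).
\]
So the first parameter is $\kappa+\kappa'$ on $(0,1)$ and $\kappa$ at $\tau=1$, a contradiction.
\end{proof}

We prove Theorem~\ref{thm:graph} by induction on $|\VV|$. The case of one node is trivial. Let $v$ have no child in $\phi$. We first show that, after at most one reversal, $v$ has no child in $\phi'$.

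Suppose that $v$ has children in $\phi'$. Let $u$ be the last of them in a topological order of $\phi'$. Let $S$ be the set of predecessors of $u$ other than $v$, and $T$ the set of nodes after $u$.

No node in $T$ is a child of $v$ in $\phi'$, so $X_v\ind X_T\mid X_S,X_u$. By Lemma~\ref{lem:local}(iii) for $\phi$, with $v$ placed last, the parents of $v$ in $\phi$ lie in $S\cup\{u\}$. They include $u$. Otherwise $X_v\ind X_u\mid X_S$, contrary to Lemma~\ref{lem:local}(iii) for $\phi'$.

Let $g$ be the gate of $u\to v$ in $\phi$ and $g'$ the gate of $v\to u$ in $\phi'$. Put $p=G_ug$ and $q=G_vg'$, and condition on $X_S=s$. The two networks give representations
\[
q=\sum_xp_xK_x^s,\qquad p=\sum_yq_yL_y^s,
\]
respectively, where
\[
K_x^s=\sum_z\omega_z(s)H_{v,(x,z)}g',\qquad L_y^s=\sum_z\omega'_z(s)H'_{u,(y,z)}g .
\]
Here $z$ indexes the gate components of the remaining parents. In each representation, the rows are independent of each other and of the predictor. By Lemma~\ref{lem:local}(i) and (E), $p$ and the $K_x^s$ are full for almost every $s$. Theorem~\ref{thm:margins} then shows that $K_x^s$ and $L_y^s$ are Dirichlet. By continuity, their first coordinates have laws that are weak limits of beta laws for every $s$.

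Suppose that $v$ has a second parent in $\phi$. Choose $s$ so that the gate vector of this parent is $\tau e_1+(1-\tau)e_2$, and those of any further parents are vertices. Then $K_1^s$ is a combination of two independent rows with weights $\tau$ and $1-\tau$. This contradicts Lemma~\ref{lem:beta}. By Lemma~\ref{lem:local}(ii), the same argument applies to $u$ in $\phi'$. Hence
\[
\pa_\phi(v)=\{u\},\qquad \pa_{\phi'}(u)=\{v\}.
\]

The rows $K_x^s$ now do not depend on $s$. By \eqref{eq:dirichlet}, they determine the conditional law of $(p,q)$. Therefore $(p,q)\ind X_S$.

Moreover, $(G_u,G_v)$ follows a DDR model in both directions, and $G_u$ is rich by Lemma~\ref{lem:local}(i). Theorem~\ref{thm:direction} shows that both spaces are finite and that $(G_u,G_v)=(p,q)$ are the margins of a Dirichlet table. In particular $X_v\ind X_S$. By Lemma~\ref{lem:local}(iii), $v$ has neither a parent nor a child in $S$ under $\phi'$. So $v\to u$ is a Dirichlet edge of $\phi'$, and it is the only edge at $v$. After reversing it, $v$ has no child.

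We may thus assume that $v$ has no child in either network. By Lemma~\ref{lem:local}(iv), it has the same mechanism in both. Delete $v$. The two smaller networks have the same law, so they are connected by reversals by the induction hypothesis. Restoring $v$ changes the parents of no other node. The same reversals therefore connect the full networks. \qed

\subsection{Proof of Theorem~\ref{thm:posterior}}
\label{app:posterior}

Under Assumption~\ref{ass:compact}, a continuous map into the simplex is a gate exactly when it attains every vertex. This property is preserved by uniform limits. Thus $\Phi$ is compact, by the Arzel\`a--Ascoli and Prokhorov theorems. Equation \eqref{eq:network} is jointly continuous in the gates and the rows, so $\phi\mapsto Q_\phi^m$ is weakly continuous.

Let $\Phi_1=\{\phi:\GG(\phi)\ne\GG(\phi_0)\}$, which is compact. We may assume that it is nonempty. The sets
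\[
E_m=\{\phi\in\Phi_1:Q_\phi^m=Q_{\phi_0}^m\}
\]
are compact and decrease with $m$. A network in all of them gives the same mixed moments as $\phi_0$ to the bounded variables $G_vh$, and hence the same law to $(G_v)_v$. By Theorem~\ref{thm:graph} there is no such network. So $E_m$ is empty for all $m$ from some $m_0$ on.

Fix $m\ge m_0$ and let $D(\phi)=SW_2^2(Q_\phi^m,Q_{\phi_0}^m)$. This function is continuous, and $\delta=\min_{\Phi_1}D>0$ because $SW_2$ is a metric. All the laws are supported on one compact set, so $SW_2(\widehat Q_N,Q^m_{\phi_0})\to0$ almost surely. By the triangle inequality, almost surely for large $N$,
\[
\sup_{\phi\in\Phi}\big|SW_2^2(Q_\phi^m,\widehat Q_N)-D(\phi)\big|\le\delta/8 .
\]
The set $U=\{D<\delta/4\}$ has positive prior mass by Assumption~\ref{ass:prior}. Hence
\[
\pi_N(\Phi_1)\le\frac{e^{-7wN\delta/8}}{\pi(U)\,e^{-3wN\delta/8}}=\frac{e^{-wN\delta/2}}{\pi(U)},
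\]
and any $\gamma\in(0,w\delta/2)$ will do. \qed

\subsection{Proofs of Propositions~\ref{prop:null} and~\ref{prop:rich}}

\begin{proof}[Proof of Proposition~\ref{prop:null}]
For real random variables $U$ and $V$, let $\Gamma(U,V)$ be the covariance under the comonotone coupling of their laws. It is nonnegative, positively homogeneous in $U$, and positive when neither variable is constant. Moreover,
\[
W_2^2(U,V)=(\E U-\E V)^2+\mathrm{Var}\,U+\mathrm{Var}\,V-2\Gamma(U,V).
\]
Given $(F,G)$, let $X\sim F$ and $Y\sim G$. Choose $j$ such that, with positive probability, neither $X_j$ nor $Y$ is constant, and put $A=e_1e_j^\top$. For $t>0$,
\begin{multline*}
R(tA,b)+R(-tA,b)-2R(0,b)\\
=-2t\,\E\big[\Gamma(\theta_1X_j,\theta^\top Y)+\Gamma(-\theta_1X_j,\theta^\top Y)\big]+O(t^2),
\end{multline*}
where the expectation is over $(F,G,\theta)$. It is positive, so the right side is negative for small $t$.
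\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rich}]
Let $H$ be a Dirichlet process. Up to a null set, partition $\XX$ into finitely many sets of positive measure on which $h$ oscillates by at most $\delta$. Then $Hh=\sum_iD_iM_i$, where $D$ is a Dirichlet vector independent of the conditional means $M_i$ of $h$ on these sets.

The convex hull of the $M_i$ is contained in $C(h)$ and lies within Hausdorff distance $\delta$ of it. For small $\delta$, it has the dimension of $C(h)$ and contains any prescribed compact subset of the relative interior. Given the $M_i$, the law of $Hh$ is equivalent to Lebesgue measure on this hull. This proves that $H$ is rich.

For the normal mixture, apply the first part to the mixing measure and the continuous function $\tilde h(\mu,\Sigma)=\int h\,d\mathcal N(\mu,\Sigma)$. Its values lie in $C(h)$. At every Lebesgue point $\mu$ of $h$, we have $\tilde h(\mu,tI)\to h(\mu)$ as $t\to0$. Hence $C(\tilde h)=C(h)$.
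\end{proof}

\end{document}
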